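\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}

\begin{document}

\title{Finite-Time Stability of Scaled Gradient-Momentum Flows via a Single Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Zhou, Li and Nagahara on global finite-time stability of scaled gradient--momentum flows. Adding the squared speed of the unscaled flow to a large multiple of the energy gives one strict Lyapunov function for the Heavy-Ball, proportional--integral (PI) and intermediate structures. One integration then proves the theorem. The same argument enlarges the range of scaling exponents and removes the Hessian condition from the Heavy-Ball case. Two examples show that the new range is sharp, and that boundedness of trajectories cannot be omitted when gradient dominance is only local.
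\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many optimization algorithms can be studied through differential equations and their Lyapunov functions (see, e.g., \cite{su}). In this setting, a state-dependent change of speed can make a trajectory arrive at the minimizer in finite time \cite{bhat}. For first-order dynamics, normalized gradient flows were treated in \cite{cortes}, and the scaling exponent was matched to the gradient-dominance order in \cite{romero}. More generally, a globally exponentially stable Lipschitz system can be rescaled into a finite-time stable one with the same Lyapunov function \cite{ozaslan}. That result does not cover flat minima, where exponential stability fails.

For dynamics with momentum, Zhou, Li and Nagahara \cite{zhou} introduced a family of scaled flows that ranges from Heavy-Ball to PI dynamics. Their main result \cite[Theorem~3.3]{zhou} asserts global finite-time stability when the scaling exponent $\alpha$ is sufficiently negative relative to the dominance order $p$. Other finite-time inertial flows, with different feedback laws, have since been analyzed in \cite{shi}.

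The proof in \cite{zhou}, which is the only one we know, has several stages. Asymptotic stability is obtained first, with two applications of LaSalle's principle. The local estimate is then divided into $p\le2$ and $p\ge2$ and uses an auxiliary power inequality. Finally, the Heavy-Ball and PI structures are treated separately, with a second Lyapunov function and three block-matrix positivity tests. This function contains a small gradient--momentum cross term, a classical device for damped gradient systems \cite{haraux,begout}.

Our contribution is to replace these stages by one computation and one integration. We write the flow in terms of its two velocity components and use the function
\[
N\cdot(\text{energy})+\tfrac12(\text{speed})^2,\qquad N\text{ large}.
\]
It is a sum of nonnegative terms, and it decreases strictly at every nonequilibrium state for all three structures.

The ingredients have a history. The squared speed is Krasovskii's function. Adding it to a multiple of a potential is a construction of Brayton and Moser \cite{brayton}, applied to primal--dual dynamics in \cite{kosaraju}. Energies containing the square of a gradient--velocity combination are used for Hessian-driven damping in \cite{alvarez,apidopoulos}, and sums of functions with complementary dissipation are studied in \cite{saoud}. The final integration is the one used in \cite{bhat,romero,ozaslan}. What we add is that, for the family of \cite{zhou}, the energy dissipation is diagonal in the velocity components. This reduces all cases to one scalar inequality.

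Section~\ref{sec:preliminaries} collects definitions and standard facts. Section~\ref{sec:main} contains the proof, and Section~\ref{sec:examples} gives two examples, on which the proof does not depend.

\section{Preliminaries}
\label{sec:preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The only result we quote is the basic theorem on ordinary differential equations \cite[Ch.~II]{hartman}. If $\phi$ is $C^1$ on an open set $U$, then $\dot x=\phi(x)$ has a unique maximal solution $x:[0,T)\to U$ from each initial state. If $T<\infty$, then for every compact $K\subset U$ we have $x(t)\notin K$ for all $t$ close to $T$.

\begin{definition}[\cite{bhat}]
An equilibrium is \emph{finite-time stable} if it is Lyapunov stable and each trajectory starting near it arrives there in finite time and stays. It is \emph{globally finite-time stable} if, in addition, every trajectory does so.
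\end{definition}

\begin{definition}[\cite{romero,zhou}]
Let $f\in C^1(\mathbb{R}^n)$ attain its minimum $f^\star$ at $\theta^\star$. We call $f$ \emph{gradient dominated of order $p>1$} if, for some $\mu>0$,
\begin{equation}\label{eq:dom}
\mu^{\frac1{p-1}}\bigl(f(\theta)-f^\star\bigr)\le\tfrac{p-1}{p}\|\nabla f(\theta)\|^{\frac p{p-1}}
\end{equation}
for all $\theta$ near $\theta^\star$. The dominance is \emph{global} if \eqref{eq:dom} holds on $\mathbb{R}^n$.
\end{definition}

The next fact is standard. Its second half is the usual Ekeland-type argument for error bounds (see, e.g., \cite{nguyen}).

\begin{lemma}\label{lem:sublevel}
Let $f\in C^1(\mathbb{R}^n)$ have a unique minimizer $\theta^\star$. If $f$ is convex or globally gradient dominated, then its sublevel sets are bounded.
\end{lemma}

\begin{proof}
If $f$ is convex, then $f(\theta)-f^\star\ge b\|\theta-\theta^\star\|$ outside the unit sphere about $\theta^\star$, where $b>0$ is the minimum of $f-f^\star$ on that sphere.

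If \eqref{eq:dom} is global, then $h=(f-f^\star)^{1/p}$ satisfies $\|\nabla h\|>b$ away from $\theta^\star$, for some $b>0$. The function $y\mapsto h(y)+b\|y-\theta\|$ attains its minimum, and at any $y\ne\theta^\star$ it decreases in the direction $-\nabla h(y)$. The minimum is therefore at $\theta^\star$, and comparison with $y=\theta$ gives $b\|\theta-\theta^\star\|\le h(\theta)$.
\end{proof}

\section{Main results}
\label{sec:main}

We consider the minimization of $f:\mathbb{R}^n\to\mathbb{R}$, with optimal solution $\theta^\star$ and optimal value $f^\star$.

\begin{assumption}\label{ass}
The function $f$ is $C^2$, $\|\nabla^2f\|\le L$ on $\mathbb{R}^n$, and $\theta^\star$ is its only stationary point.
\end{assumption}

The smoothness condition is \cite[Assumption~3.1]{zhou}. Uniqueness of the stationary point enters the proof in \cite{zhou} through Lemma~3.2 of that paper. It is necessary, since every stationary point gives an equilibrium of the flow.

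\subsection{Scaled gradient-momentum flow}

Let $x=(\theta,v)\in\mathbb{R}^{2n}$ and $x^\star=(\theta^\star,0)$. Write $g=\nabla f(\theta)$, $H=\nabla^2f(\theta)$ and $z=(g,v)$, so that $z=0$ only at $x^\star$. For $\beta,\gamma\in(0,1]$ and $\kappa>0$, the flow of \cite{zhou} is
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot\theta&=\|z\|^\alpha w, & w&:=-(1-\beta)g+\beta v,\\
\dot v&=-\kappa\|z\|^\alpha u, & u&:=\gamma g+(1-\gamma)v.
\end{aligned}
\end{equation}
The right-hand side is set to zero at $x^\star$. It is $C^1$ elsewhere, and locally bounded for $\alpha\ge-1$. Trajectories are locally absolutely continuous solutions, which allows for the discontinuity at $x^\star$ when $\alpha=-1$.

We work with the velocity components $w$ and $u$. With $\Delta:=\beta\gamma+(1-\beta)(1-\gamma)>0$, we have
\begin{equation}\label{eq:inverse}
\Delta\, g=\beta u-(1-\gamma)w,\qquad \Delta\, v=\gamma w+(1-\beta)u.
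\end{equation}
Thus $z\mapsto(w,u)$ is a linear isomorphism, and $\|w\|^2+\|u\|^2$ lies between two positive multiples of $\|z\|^2$.

Away from $x^\star$, let a prime denote $\|z\|^{-\alpha}\frac{d}{dt}$, the derivative along the unscaled flow. Then $\theta'=w$, $g'=Hw$ and $v'=-\kappa u$, so
\begin{equation}\label{eq:wu}
\begin{aligned}
w'&=-(1-\beta)Hw-\kappa\beta u,\\
u'&=\gamma Hw-\kappa(1-\gamma)u.
\end{aligned}
\end{equation}

\subsection{Stability analysis}

We consider two parameter conditions:
\begin{itemize}
\item[(a)] $\gamma<1$;
\item[(b)] $\gamma=1$, $\beta<1$, and $\nabla^2f\succeq mI_n$ on $\mathbb{R}^n$ for some $m>0$.
\end{itemize}
In both, the Lyapunov function is
\begin{equation}\label{eq:E}
\begin{aligned}
E&:=NV+\tfrac12\bigl(\|w\|^2+\|u\|^2\bigr),\\
V&:=\Delta\bigl(\gamma(f(\theta)-f^\star)+\tfrac{\beta}{2\kappa}\|v\|^2\bigr).
\end{aligned}
\end{equation}
Here $V$ is a constant multiple of the energy used in \cite{zhou}. For any $N>0$, the function $E$ is $C^1$, vanishes at $x^\star$, and is positive elsewhere.

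\begin{lemma}\label{lem:decay}
Let Assumption~\ref{ass} and either (a) or (b) hold. Then there are $N,c>0$ such that, along \eqref{eq:flow},
\begin{equation}\label{eq:decay}
\dot E\le-c\|z\|^{2+\alpha}\qquad\text{for all }x\ne x^\star.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:inverse},
\begin{align*}
V'&=\gamma(\Delta\, g)^\top w-\beta(\Delta\, v)^\top u\\
&=-\gamma(1-\gamma)\|w\|^2-\beta(1-\beta)\|u\|^2.
\end{align*}
By \eqref{eq:wu},
\begin{align*}
\tfrac12\bigl(\|w\|^2+\|u\|^2\bigr)'={}&-(1-\beta)w^\top Hw-\kappa(1-\gamma)\|u\|^2\\
&+u^\top(\gamma H-\kappa\beta I_n)w.
\end{align*}
Under (a) put $m=-L$, so that $H\succeq mI_n$ in either case. Then
\begin{equation}\label{eq:form}
-E'\ge A\|w\|^2+B\|u\|^2-(L+\kappa)\|w\|\|u\|,
\end{equation}
where
\begin{align*}
A&=N\gamma(1-\gamma)+(1-\beta)m,\\
B&=N\beta(1-\beta)+(1-\gamma)\kappa.
\end{align*}
Let $N\to\infty$. Under (a), $A\to\infty$ and $B\ge(1-\gamma)\kappa>0$. Under (b), $B\to\infty$ and $A=(1-\beta)m>0$. We can therefore fix $N>0$ with $A,B>0$ and $4AB>(L+\kappa)^2$. The quadratic form in \eqref{eq:form} is then positive definite, so $E'\le-c\|z\|^2$ for some $c>0$. This is \eqref{eq:decay}.
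\end{proof}

It remains to integrate \eqref{eq:decay}.

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{ass} and be gradient dominated of order $p>1$. Suppose that (a) or (b) holds and that
\begin{equation}\label{eq:range}
-1\le\alpha<\min\Bigl\{\tfrac{2-p}{p-1},\,0\Bigr\}.
\end{equation}
Then $x^\star$ is a finite-time stable equilibrium of \eqref{eq:flow}, and every bounded trajectory reaches it in finite time. If $f$ has bounded sublevel sets, in particular if $f$ is globally gradient dominated or convex, then $x^\star$ is globally finite-time stable.
\end{theorem}

\begin{proof}
Along a trajectory, $E$ decreases whenever it is positive, so it is nonincreasing. Hence no trajectory leaves $x^\star$. Also, $E$ has a positive minimum on any sphere about $x^\star$, and trajectories starting close enough to $x^\star$ cannot reach that sphere. So $x^\star$ is Lyapunov stable and nearby trajectories are bounded. Since $E$ bounds $f(\theta)$ and $\|v\|$, all trajectories are bounded if $f$ has bounded sublevel sets; Lemma~\ref{lem:sublevel} gives the two special cases. It thus suffices to treat a trajectory that starts at $x_0\ne x^\star$ and stays in a closed ball $K$.

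Put $q=\min\{\frac p{p-1},2\}$ and $a=(2+\alpha)/q$. By \eqref{eq:range}, $0<a<1$. The ratio $E/\|z\|^q$ is continuous away from $x^\star$, and it is bounded near $x^\star$ by \eqref{eq:dom} and \eqref{eq:E}. So $E\le C\|z\|^q$ on $K$ for some $C>0$, and \eqref{eq:decay} gives
\[
\tfrac{d}{dt}E^{1-a}\le-(1-a)c\,\bigl(\|z\|^q/E\bigr)^a\le-(1-a)c\,C^{-a}.
\]
As $E\ge0$, the maximal interval $[0,T)$ of the solution in $\mathbb{R}^{2n}\setminus\{x^\star\}$ satisfies
\[
T\le\frac{C^aE(x_0)^{1-a}}{(1-a)c}<\infty.
\]
As $t\to T$, the solution stays in $K$ but leaves every compact subset of $K\setminus\{x^\star\}$. It therefore tends to $x^\star$, and it equals $x^\star$ for $t\ge T$.
\end{proof}

We make two observations on the proof.
\begin{itemize}
\item The two parts of $E$ complement each other. For $\beta=1$, the energy dissipates only $w$ and the squared speed supplies the dissipation of $u$. For $\gamma=1$, the roles are exchanged. Only this second case uses a sign condition on the Hessian.
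\item A cross term $\epsilon v^\top g$ needs opposite signs in these two cases. With the sign chosen in \cite{zhou}, one has $(V-\epsilon v^\top g)'=\epsilon\kappa\gamma\|g\|^2>0$ when $\beta=1$, $v=0$ and $g\ne0$, so the sign must be reversed there. The function \eqref{eq:E} involves no such choice.
\end{itemize}

We now recover \cite[Theorem~3.3]{zhou}. Its statement does not say whether the dominance is global or local, so we cover both readings.

\begin{corollary}\label{cor}
Let $f$ satisfy Assumption~\ref{ass} and be gradient dominated of order $p\in(1,4]$. Let $-1\le\alpha<\min\{2(2-p)/p,\,0\}$, and assume one of the following:
\begin{enumerate}
\item $\beta,\gamma\in(0,1)$;
\item $\beta=1$, $\gamma\in(0,1)$, and $\nabla^2f\succ0$ on $\mathbb{R}^n$;
\item $\gamma=1$, $\beta\in(0,1)$, and $\nabla^2f\succeq mI_n$ on $\mathbb{R}^n$, with $m>0$.
\end{enumerate}
If the dominance is global, then $x^\star$ is globally finite-time stable. If it is only local, the same conclusion holds in cases 2) and 3), and it holds in case 1) if and only if all trajectories are bounded.
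\end{corollary}

\begin{proof}
For $p\le2$ the range of $\alpha$ is that of \eqref{eq:range}. For $p>2$ it is smaller, because $2/p>1/(p-1)$. Cases 1) and 2) fall under (a), and case 3) is (b). In cases 2) and 3), $f$ is convex. Now apply Theorem~\ref{thm:main}. For the ``only if'', a trajectory that settles in finite time is bounded.
\end{proof}

The last clause is not a loss of strength. In \cite{zhou}, boundedness comes from a lemma asserting global asymptotic stability whenever the stationary point is unique. Example~\ref{ex:escape} shows that this lemma, and case 1) under the local reading, are false without a further condition.

\section{Analytical illustration}
\label{sec:examples}

\begin{example}[Boundedness is not automatic]\label{ex:escape}
For $n=2$, put $r=1+\tanh\theta_1\in(0,2)$ and $\varphi=\pi\tanh\theta_2\in(-\pi,\pi)$, and let
\[
f=r^2-2r\sin\varphi+1=(r-\sin\varphi)^2+\cos^2\varphi.
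\]
As a function of $\theta$, $f$ is smooth and has a bounded Hessian. A stationary point must satisfy $r=\sin\varphi$ and $\cos\varphi=0$, so the only one is the global minimizer $(r,\varphi)=(1,\pi/2)$. The Hessian there is $2I_2$ in the coordinates $(r,\varphi)$. Thus $f$ is strongly convex near $\theta^\star$, and locally gradient dominated of order $2$.

However, $\partial f/\partial\theta_2=0$ on the line $\varphi=-\pi/2$. For all parameter values, the plane $\{\varphi=-\pi/2,\ v_2=0\}$ is therefore invariant under \eqref{eq:flow}. It is closed and does not contain $x^\star$, so $x^\star$ is not globally attractive.
\end{example}

\begin{example}[The exponent is sharp]
We use an invariant region, as in the boundary example given in \cite{shi} for a different flow. Let $n=1$, $p>2$, $\gamma<1$ and $\alpha\ge\frac{2-p}{p-1}$. Define $f$ by $f(0)=\nabla f(0)=0$ and $\nabla^2f(\theta)=(p-1)\min\{|\theta|,1\}^{p-2}$. This function is convex and satisfies Assumption~\ref{ass}. It equals $|\theta|^p/p$ on $[-1,1]$, so it is gradient dominated of order $p$.

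With $M=2\gamma/(1-\gamma)$ and a small $\delta\in(0,1)$, consider the region
\[
0<\theta<\delta,\qquad -Mg\le v\le0.
\]
In this region $-(1+M)g\le w\le0$, so $\theta$ does not increase. On $v=0$ we have $v'=-\kappa\gamma g<0$. On $v=-Mg$ we have $u=-\gamma g$, and hence
\[
(v+Mg)'\ge\bigl(\kappa\gamma-M(1+M)H\bigr)g>0
\]
if $\delta$ is small. A trajectory starting in the region thus stays there while $\theta>0$. Since $|w|\le\|z\|\le(1+M)\theta^{p-1}$ and $(p-1)(1+\alpha)\ge1$, it satisfies
\[
|\dot\theta|\le\|z\|^{1+\alpha}\le(1+M)^{1+\alpha}\theta.
\]
So $\theta$ never reaches $0$, and $x^\star$ is not finite-time stable.
\end{example}

\section{Conclusion}

The finite-time stability theorem of \cite{zhou} follows from the single inequality $\dot E\le-c\|z\|^{2+\alpha}$, where $E$ is a multiple of the energy plus the squared speed. The proof needs no invariance principle, no cross term and no case distinction in $p$. It also shows that the Heavy-Ball structure needs no convexity and that every order $p\ge4$ is admissible. For $p>2$ and $\gamma<1$, the exact threshold for the scaling exponent is $(2-p)/(p-1)$, the same as in the first-order result of \cite{romero}.

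\end{document}
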